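\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\M}{\mathsf M_0}
\newcommand{\Sp}{\mathsf S}
\newcommand{\D}{\mathsf D}

\begin{document}

\title[Sharp sparsity bounds]{Asymptotically Sharp Sparsity Bounds for Linear Diophantine Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many non-zero entries a sparsest solution of $Ay=b$, $y\in\Z^t_{\ge0}$, can have when the columns of $A$ come from a given set $K\subset\R^d$. If $K$ is a convex body containing the origin, the answer is $(1+o(1))\log_2\D$, where $\D$ is the largest determinant of $d$ vectors of $K$. Here $o(1)$ tends to zero with the covering radius of $K$, uniformly in $d$. We prove a similar formula for spanning sets of integer vectors that are closed under moving coordinates towards zero. For entries bounded by $\Delta$ it gives $(1+o(1))\,d\log_2(\sqrt d\,\Delta)$ as $d\Delta\to\infty$. In these settings the bound obtained from Siegel's Lemma is therefore exact to first order. The proofs use coin weighing, random concatenation and Fourier analysis.
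\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the worst-case value of the problem
\begin{equation}\label{eq:problem}
\min\{\|y\|_0 : Ay=b,\ y\in\Z^t_{\ge0}\},
\end{equation}
where $A\in\Z^{d\times t}$, $b\in\Z^d$, and $\|y\|_0$ is the number of non-zero entries of $y$.

We first fix notation. We write $\log$ for the logarithm to base two, and all constants in $O(\cdot)$ are absolute. Let $X$ be the set of columns of $A$, and let $\Sg(X)$ be the set of their non-negative integer combinations. As in \cite{ADOO}, $\M(X)$ is the largest value of \eqref{eq:problem} over $b\in\Sg(X)$. In applications one usually knows only a compact set $K\subset\R^d$ that contains the columns, such as a ball of some norm or a family of admissible packing patterns. So we put
\[
\Sp(K)=\max\{\M(X): X\subset K\cap\Z^d\},\qquad
\D(K)=\max_{x_1,\dots,x_d\in K}|\det(x_1,\dots,x_d)|.
\]
The \emph{covering radius} of a convex body $K$ is the least $\mu$ with $\mu K+\Z^d=\R^d$.

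A list $x_1,\dots,x_t$ is \emph{sum-distinct} if $\sum y_jx_j=0$ has no non-zero solution in $\{-1,0,1\}^t$. Let $\sigma(K)$ be the largest size of a sum-distinct subset of $K\cap\Z^d$. By a \emph{relation} we mean an integer solution of $\sum y_jx_j=0$ with all $y_j\ge-1$. We call the list \emph{rigid} if its only relation is $y=0$. The vectors of a rigid list are distinct, and their sum has exactly one representation in $\Sg(X)$. Hence $\M(X)=|X|$ for rigid $X$.

Bounds for \eqref{eq:problem} are a standard tool in integer programming, bin packing and scheduling; see \cite{BBJMS,ES}. Eisenbrand and Shmonin \cite{ES} showed that a sparsest solution uses sum-distinct columns. For entries bounded by $\Delta$ in absolute value they deduced $\M(X)\le 2d\log(4d\Delta)$. Aliev, De Loera, Oertel and O'Neill \cite{ADOO} asked for the best possible bounds. Using Siegel's Lemma they proved, for $A$ of rank $d$,
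\begin{equation}\label{eq:ADOO}
\M(X)\le d+\log\sqrt{\det(AA^T)}\qquad\text{and}\qquad \M(X)\le 2d\log(2\sqrt d\,\Delta).
\end{equation}
These bounds extend to optimal solutions of integer programs \cite{ADEOW}, and the leading factor $2$ was reduced in \cite{BBJMS,BJK}. Related results treat solutions without sign constraints \cite{AADO,DL} and matrices with small subdeterminants \cite{KW}.

Less is known about lower bounds. For optimal solutions, Berndt, Jansen and Klein \cite{BJK} improved an example of \cite{ADEOW} to $d\log\Delta+d$. A variant of their example settles the first-order behaviour for balls of the $\ell_1$-norm \cite{BBJMS}. These constructions use binary expansions in separate coordinates, and they do not detect the factor $\sqrt d$ in \eqref{eq:ADOO}. For sum-distinct sets that factor is classical: the solution of the coin weighing problem of Erd\H os and R\'enyi \cite{ER} by Lindstr\"om \cite{L65} and by Cantor and Mills \cite{CM} says that $\sigma(\{0,1\}^d)\sim\frac12d\log d$. Knop, Pilipczuk and Wrochna \cite{KPW} used weighing matrices to prove running time lower bounds for integer programs, with exponents of order $d\log d$.

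\subsection{Our contributions}
We address three questions.

\begin{enumerate}
\item \emph{What is the best sparsity bound for a given norm, or more generally for a given convex body?}

Our main result answers this to first order, in all dimensions at once, provided the body is large compared with the lattice.

\begin{thm}\label{t:convex}
For every $\delta>0$ there is an $\varepsilon>0$, independent of $d$, with the following property. If a convex body $K\subset\R^d$ contains the origin and has covering radius at most $\varepsilon$, then
\[
(1-\delta)\log\D(K)\le\Sp(K)\le(1+\delta)\log\D(K).
\]
\end{thm}

The upper bound follows from \eqref{eq:ADOO}, and the lower bound is the new part. No symmetry is assumed, and the statement does not depend on a choice of lattice basis. For example, let $\Lambda\subset\R^d$ be any full-rank lattice, and allow all columns in $\Lambda$ of Euclidean length at most $R$. If $R$ is at least $1/\varepsilon$ times the Euclidean covering radius of $\Lambda$, then the worst-case sparsity is $\log(R^d/\det\Lambda)$, up to a factor between $1-\delta$ and $1+\delta$.

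\item \emph{What happens for columns with small entries or few non-zero entries?}

Theorem~\ref{t:convex} does not cover these. Call a finite set $K\subset\Z^d$ \emph{solid} if, together with each $x$, it contains every integer vector $u$ such that $u_i$ lies between $0$ and $x_i$ for all $i$. Define
\[
\Phi(K)=\max_{\pi}\ \frac12\sum_{i=1}^d\log\Big(1+d\sum_{x\in K}\pi(x)x_i^2\Big),
\]
where $\pi$ runs over the probability distributions on $K$. This is a concave maximization problem.

\begin{thm}\label{t:solid}
Let $d$ and $\Delta$ be positive integers.
\begin{enumerate}[(i)]
\item If $\{0,\dots,\Delta\}^d\subset K\subset\{-\Delta,\dots,\Delta\}^d$ and $L=\log(\sqrt d\,\Delta)$, then
\[
dL-3d\le\Sp(K)\le dL+\tfrac d2\log(2+L)+3d.
\]
\item If $K$ is solid and spans $\R^d$, then both $\Sp(K)$ and $\log\D(K)$ equal
\[
\Phi(K)+O\big(d\log(2+\Phi(K)/d)\big).
\]
\end{enumerate}
\end{thm}

In particular, the worst case for $0/1$ matrices is $(\frac12+o(1))\,d\log d$. Part (i) is a short adaptation of Lindstr\"om's construction. It is the building block for all our other lower bounds.

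\item \emph{How much is lost by using only that the columns of a sparsest solution are sum-distinct?}

The bounds of \cite{ADOO,ES} for general $X$ pass through the inequality $\Sp(K)\le\sigma(K)$. We prove a converse that needs no hypothesis on the covering radius. Its price is a bounded dilation.

\begin{thm}\label{t:transfer}
For every $\delta>0$ there is an integer $q$, independent of $d$, with the following property. For every sum-distinct $Y\subset\Z^d$ there is a rigid set $X$ with $|X|\ge(1-\delta)|Y|-q$, each of whose elements is a sum of at most $q$ elements of $Y$, repetitions allowed. Consequently, every convex body $K$ containing the origin satisfies
\[
(1-\delta)\sigma(K)-q\le\Sp(qK)\le\sigma(qK).
\]
\end{thm}
\end{enumerate}

Theorem~\ref{t:solid} is proved in Section~\ref{s:solid}, and Theorems~\ref{t:convex} and~\ref{t:transfer} in Section~\ref{s:convex}. All our lower bounds come from rigid sets, that is, from systems with a single feasible solution. All our upper bounds come from Lemma~\ref{l:upper} below. This gives the following consequence for discrete optimization.

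\begin{cor}\label{c:ip}
Let $\Sp^*(K)$ be the least number such that every integer program
\[
\min\{c^Ty: Ay=b,\ y\in\Z^t_{\ge0}\}
\]
with a finite optimum and with columns in $K\cap\Z^d$ has an optimal solution with at most $\Sp^*(K)$ non-zero entries. Under the same hypotheses, Theorems~\ref{t:convex} and~\ref{t:solid} remain true with $\Sp(K)$ replaced by $\Sp^*(K)$ or by $\sigma(K)$.
\end{cor}

\section{Bounds for sparsity through Siegel's Lemma and coin weighing}\label{s:solid}

We first put the known upper bound in the form we need, and then match it for solid sets.

\subsection{The upper bound}
We use the following version of Siegel's Lemma.

\begin{thm}[Bombieri and Vaaler \cite{BV}]\label{t:BV}
If $A\in\Z^{d\times t}$ has rank $d<t$, then $Ay=0$ has a non-zero integer solution with $\|y\|_\infty^{t-d}\le\sqrt{\det(AA^T)}$.
\end{thm}

The next lemma repeats arguments from \cite{ADEOW,ADOO,ES}.

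\begin{lemma}\label{l:upper}
Every compact $K\subset\R^d$ satisfies $\Sp(K)\le\Sp^*(K)\le\sigma(K)$. If $K\cap\Z^d$ spans $\R^d$ and $L=\frac1d\log\D(K)$, then
\[
\sigma(K)\le\log\D(K)+\tfrac d2\log(2+L)+3d.
\]
\end{lemma}

\begin{proof}
The first inequality is the case $c=0$. A finite optimum is attained at a vertex $y^*$ of the integer hull. If a non-zero $y\in\{-1,0,1\}^t$ with $Ay=0$ were supported in the support of $y^*$, then both $y^*+y$ and $y^*-y$ would be feasible. This is impossible at a vertex, which proves the second inequality.

Let the columns of $A$ form a largest sum-distinct subset of $K\cap\Z^d$, and let $t$ be its size. Then $A$ has rank $d$, since otherwise we could add a vector outside its span. Theorem~\ref{t:BV} and the Cauchy--Binet formula give
\[
2^{t-d}\le\sqrt{\det(AA^T)}\le\binom td^{1/2}\D(K),
\]
which also holds when $t=d$. Thus $x=t/d$ satisfies $x\le L+1+\frac12\log(ex)$. Since $\log x\le x$, we get $x\le2(L+2)$. Substituting this in the logarithm gives $x\le L+\frac12\log(2+L)+3$.
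\end{proof}

\subsection{Knapsacks and boxes}
We need a rigid set in dimension one. The following is a one-row variant of the binary expansion example in \cite{ES}.

\begin{lemma}\label{l:knap}
For $k\ge1$, the numbers $2^k-2^j$, $0\le j<k$, form a rigid set.
\end{lemma}

\begin{proof}
Suppose that $\sum_jn_j(2^k-2^j)=\sum_j(2^k-2^j)$ with $n_j\in\Z_{\ge0}$, and write $\sum_j n_j=k+a$. Then
\[
\sum_jn_j2^j=(a+1)2^k-1,
\]
so $a\ge0$. As long as the left side has two equal terms smaller than $2^{k-1}$, merge them. At the end each of $1,2,\dots,2^{k-2}$ occurs once, and $2^{k-1}$ occurs $2a+1$ times. This makes $k+2a$ terms. We started with $k+a$ terms and each merge removes one. Hence $a=0$, no merge took place, and all $n_j$ equal $1$.
\end{proof}

We now insert these numbers in Lindstr\"om's M\"obius function construction \cite{L65,L71}, in place of the powers of two.

\begin{proof}[Proof of Theorem~\ref{t:solid}(i)]
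The upper bound follows from Lemma~\ref{l:upper} and Hadamard's inequality $\D(K)\le(\sqrt d\,\Delta)^d$.

For the lower bound, identify each of $0,\dots,d-1$ with the set of positions of its non-zero binary digits. The resulting family $\mathcal F$ is closed under taking subsets, and we use it to index the coordinates. For $S\in\mathcal F$ put
\[
\ell_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}x_T.
\]
Let $f$ map the subsets $T$ of $S$ to $\{0,\dots,\Delta\}$, with $f(T)=0$ whenever $|S\setminus T|$ is odd. Define $x\in\{0,\dots,\Delta\}^d$ by $x_U=f(U\cap S)$. Then $\ell_S(x)=\sum_Tf(T)$, and this can be any integer between $0$ and $\Delta2^{|S|-1}$. Moreover $\ell_{S'}(x)=0$ whenever $S'\not\subseteq S$: the terms cancel in pairs when we add or remove a fixed element of $S'\setminus S$.

Let $k_S=\max\{0,|S|-1+\lfloor\log\Delta\rfloor\}$. For $0\le j<k_S$ choose such a vector $x^{S,j}$ with $\ell_S(x^{S,j})=2^{k_S}-2^j$. Suppose these vectors have a non-zero relation $y$, and let $S$ be inclusion-maximal among the sets with some $y_{S,j}\ne0$. Applying $\ell_S$ gives
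\[
\sum_jy_{S,j}(2^{k_S}-2^j)=0,
\]
contrary to Lemma~\ref{l:knap}. So the vectors $x^{S,j}$ form a rigid set.

At least $(d-2^j)/2$ of the numbers $0,\dots,d-1$ have digit $1$ in position $j$. Summing over $0\le j<\lceil\log d\rceil$ gives $\sum_S|S|\ge\frac d2\log d-d$. Therefore $\sum_Sk_S\ge d\log(\sqrt d\,\Delta)-3d$.
\end{proof}

\subsection{Solid sets}
The idea is to find, inside a solid set, large boxes on disjoint sets of coordinates.

\begin{proof}[Proof of Theorem~\ref{t:solid}(ii)]
Write $\Phi=\Phi(K)$ and $E=d\log(2+\Phi/d)$. Take $\pi$ uniform on $d$ vectors that attain $\D(K)$, and apply Hadamard's inequality to the rows of their matrix. This gives $\log\D(K)\le\Phi$. By Lemma~\ref{l:upper},
\[
\Sp(K)\le\sigma(K)\le\log\D(K)+O(E)\le\Phi+O(E).
\]
It remains to find a rigid subset of $K$ of size at least $\Phi-O(E)$.

By Carath\'eodory's theorem, applied to the vectors $(x_1^2,\dots,x_d^2)$, some optimal $\pi$ is supported on at most $d+1$ points. Take $\lceil d\pi(x)\rceil$ copies of each point $x$. They are the columns of a matrix $(v_{ij})$ with $p\le3d$ columns. Put $h_i=\frac12\log(1+\sum_jv_{ij}^2)$. Then
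\begin{equation}\label{eq:h}
\Phi\le\sum_ih_i\le\Phi+d,\qquad \sum_i\log(2+h_i)=O(E).
\end{equation}
The upper bound on $\sum_i h_i$ comes from using the uniform distribution on the $p$ columns in the definition of $\Phi$. The last estimate then follows by concavity. From now on we ignore the rows with $h_i=0$.

Let $n_{i,a}$ be the number of $j$ with $|v_{ij}|\ge2^a$. We have
\[
\tfrac12\,4^{h_i}\le\sum_jv_{ij}^2\le\sum_{a=0}^{\lfloor h_i\rfloor}4^{a+1}n_{i,a}.
\]
Choose $a_i$ maximizing $4^an_{i,a}$, and put $b_i=\lfloor\log n_{i,a_i}\rfloor$. Then
\begin{equation}\label{eq:ab}
h_i-\tfrac12\log\big(16(1+h_i)\big)\le a_i+\tfrac12b_i\le h_i .
\end{equation}

Fix a pair $(a,b)$, and consider the $d_{ab}$ rows with $(a_i,b_i)=(a,b)$. We split them into classes greedily. When $m$ of them remain, some column $j$ has $|v_{ij}|\ge2^a$ in at least $2^bm/p$ of the remaining rows. These rows form the next class $C$. As $K$ is solid, it contains the box $\{0,\dots,2^a\}^C$, up to changes of sign of the coordinates. By the proof of part (i), this box contains a rigid set of size at least $|C|(a+\frac12\log|C|-3)$. The classes belonging to $(a,b)$ satisfy
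\[
\sum_C|C|\log|C|\ge d_{ab}(b-\log p)+\log(d_{ab}!)\ge d_{ab}\Big(b-\log\frac{3ed}{d_{ab}}\Big).
\]
Rigid sets supported on disjoint sets of coordinates have a rigid union. So $K$ contains a rigid set of size at least
\begin{equation}\label{eq:size}
\sum_i\big(a_i+\tfrac12b_i\big)-\frac12\sum_{a,b}d_{ab}\log\frac d{d_{ab}}-O(d).
\end{equation}

By \eqref{eq:h} and \eqref{eq:ab}, the first sum is at least $\Phi-O(E)$. For the second, put $w_{ab}=1/((a+1)(a+2)(b+1)(b+2))$. These weights sum to $1$ over $a,b\ge0$. From $\log x\le x$ we get $\sum d_{ab}\log(dw_{ab}/d_{ab})\le d$, and hence
\[
\sum_{a,b}d_{ab}\log\frac d{d_{ab}}\le d+\sum_i\log\frac1{w_{a_ib_i}}=O(E),
\]
again by \eqref{eq:h} and \eqref{eq:ab}. Thus \eqref{eq:size} is at least $\Phi-O(E)$.
\end{proof}

\begin{example}
Let $K$ be solid and invariant under permutations of the coordinates, and let $R>0$ be the largest Euclidean length in $K$. Concavity gives $\Phi(K)\le\frac d2\log(1+R^2)$. The uniform distribution on the orbit of a longest vector gives equality. Hence $\Sp(K)=(1+o(1))\,d\log R$ as $R\to\infty$. For columns with at most $s\le d$ non-zero entries, each bounded by $\Delta$, we have $R=\sqrt s\,\Delta$.
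\end{example}

\begin{example}
Let $K$ consist of the indicator vectors of the stable sets of a graph $G$ on $d$ vertices. The graph entropy of $G$ under the uniform distribution is $H(G)=\min_u\frac1d\sum_i\log(1/u_i)$, where $u$ runs over the convex hull of $K$; see \cite{CKLMS}. Averaging $u$ with $(1/d,\dots,1/d)$ shows that $\Phi(K)$ exceeds $\frac d2(\log d-H(G))$ by an amount between $0$ and $d/2$. So
\[
\Sp(K)=\big(\tfrac12+o(1)\big)\,d\,\big(\log d-H(G)\big)\qquad\text{as }\log d-H(G)\to\infty .
\]
\end{example}

\section{Sparsity in convex bodies}\label{s:convex}

The following example shows why convex bodies need a different method.

\begin{example}
In every dimension there is a lattice whose Euclidean covering radius $\mu$ is at most $3/2$ times the length $\lambda$ of its shortest non-zero vector \cite{Rogers}. Consider the ball of radius $\mu/\varepsilon$ about the origin, with $\varepsilon$ fixed. A random subsum of $n$ non-zero lattice vectors has expected squared length at least $n\lambda^2/4$. So a lattice box in the ball with a vertex at the origin has dimension at most $9/\varepsilon^2$, and its sides have bounded lattice length. Direct sums of such boxes yield only $O_\varepsilon(d)$ vectors. However, for small $\varepsilon$, Theorem~\ref{t:convex} and Lemma~\ref{l:det} below call for order $d\log d$ or more.
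\end{example}

We will map many copies of one small rigid set into $\Z^d$ by independent random linear maps. This follows the idea of concatenated codes \cite{Forney}. A union bound is efficient here because the small set has $k$ elements and generates only $2^{(1+o(1))k}$ relevant sums. Random systems were used by Beck \cite{Beck} to show that the bound in Siegel's Lemma is sharp up to a constant factor. Our construction must also exclude relations with large positive entries, and must keep its columns in $K$.

\subsection{Rigid sets from random sums}
Fix an integer $r\ge2^{10}$, and put
\[
k=\big\lceil\tfrac r2\log r-4r\big\rceil,\qquad
\kappa=\tfrac r2\log r+2r\log(4ek/r)+2 .
\]
Then $k\ge r$ and $k/\kappa=1-O(\log\log r/\log r)$. The proof of Theorem~\ref{t:solid}(i) gives a rigid set of $k$ vectors in $\{0,1\}^{r-1}$. Append a last coordinate equal to $1$ to each vector, and call the resulting rigid set $Z\subset\{0,1\}^r$.

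\begin{lemma}\label{l:count}
For $\tau\ge1$, at most $2^{(\kappa-2)\tau}$ tuples in $\Sg(Z)^\tau$ have last coordinates that sum to at most $3k\tau$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, every point of $\Sg(Z)$ can be written as $g+\sum_{z\in B}n_zz$. Here $B\subset Z$ is linearly independent, $n_z\in\Z_{\ge0}$, and $g$ is an integer point of the half-open parallelepiped spanned by $B$. There are at most $(ek/r)^r$ sets $B$. The number of points $g$ is the greatest common divisor of the maximal minors of $B$, which is at most $r^{r/2}$. A tuple involves at most $r\tau$ coefficients $n_z$, and their sum is at most $3k\tau$. They can be chosen in at most
\[
\binom{3k\tau+r\tau}{r\tau}\le(4ek/r)^{r\tau}
\]
ways. Multiplying these bounds proves the lemma.
\end{proof}

Both remaining theorems rest on the next statement.

\begin{prop}\label{p:core}
There is an absolute constant $c\ge1$ with the following property. Let $r\ge2^{10}$ and $s\ge1$ be integers, and let $h>0$. Let $\xi$ be a random vector in a finite set $V\subset\Z^d$. Suppose that the sum of $s$ independent copies of $\xi$ takes each value with probability at most $2^{-h}$. Then there is a rigid set $X$ with
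\[
|X|\ge\Big(1-c\,\frac{\log\log r}{\log r}\Big)h-c\,s\,r\log r,
\]
each of whose elements is a sum of at most $3r$ elements of $V$.
\end{prop}

\begin{proof}
Put $N=\lfloor h/\kappa\rfloor$. We construct a rigid set of size at least
\[
k(N-2s)\ge(k/\kappa)h-k(2s+1),
\]
which is enough. We may assume that $N>2s$.

Since $h>0$, we have $V\ne\{0\}$. Choose a linear functional $f$ and $v_0\in V$ with $f(v_0)=\max_V|f|=1$. Let $R_1,\dots,R_N$ be $d\times r$ matrices whose $Nr$ columns are independent copies of $\xi$. The $j$th \emph{block} consists of the vectors
\[
x_{j,z}=2rv_0+R_jz,\qquad z\in Z.
\]
Each is a sum of at most $3r$ elements of $V$, and
\begin{equation}\label{eq:f}
r\le f(x_{j,z})\le3r.
\end{equation}

Let $y=(y_{j,z})$ be a relation among these vectors. Call block $j$ \emph{active} if some $y_{j,z}$ is non-zero, and let $T$ be the set of active blocks. For $j\in T$ put $w_j=\sum_zy_{j,z}z$. As $Z$ is rigid, $w_j\ne0$. Since every $z\in Z$ has last coordinate $1$, the relation reads
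\begin{equation}\label{eq:event}
\sum_{j\in T}\big(2r(w_j)_r\,v_0+R_jw_j\big)=0.
\end{equation}
Applying $f$ to the relation and using \eqref{eq:f} gives
\[
r\sum_{j\in T}\sum_z(1+y_{j,z})\le\sum_{j\in T}\sum_z(1+y_{j,z})f(x_{j,z})=\sum_{j\in T}\sum_zf(x_{j,z})\le3rk|T|.
\]
So the points $w_j+\sum_{z\in Z}z$, $j\in T$, form one of the tuples counted in Lemma~\ref{l:count}. Thus, for each $T$, the tuple $(w_j)_{j\in T}$ belongs to a list of at most $2^{(\kappa-2)N}$ tuples, and this list does not depend on the matrices $R_j$.

Now fix $T$ with $|T|\ge2s$, and fix non-zero vectors $w_j$ for $j\in T$. In each of $2s$ blocks of $T$, select a column of $R_j$ whose coefficient in $w_j$ is non-zero. Condition on all other columns. Then \eqref{eq:event} takes the form $n_1\xi_1+\dots+n_{2s}\xi_{2s}=x$, with non-zero integers $n_i$, a fixed $x\in\Z^d$, and independent copies $\xi_i$ of $\xi$. Let $\varphi(\theta)=\E\, e^{-2\pi\mathrm i\,\theta\cdot\xi}$. By Fourier inversion, the probability of this event is at most
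\[
\int_{[0,1]^d}\prod_{i=1}^{2s}|\varphi(n_i\theta)|\,d\theta
\le\int_{[0,1]^d}|\varphi(\theta)|^{2s}\,d\theta
=\sum_{u\in\Z^d}\Pr(\xi_1+\dots+\xi_s=u)^2\le2^{-h}.
\]
The first step uses H\"older's inequality and the fact that $\theta\mapsto n_i\theta$ preserves Haar measure on the torus. The second is Parseval's identity.

Hence a relation with at least $2s$ active blocks exists with probability at most
\[
2^N\,2^{(\kappa-2)N}\,2^{-h}\le2^{-N}<1.
\]
Fix matrices for which none exists. Take a relation with the largest number of active blocks, possibly the zero relation, and delete these blocks. If the remaining vectors had a non-zero relation, adding the two relations would give one with more active blocks. So the remaining vectors form a rigid list, and there are at least $k(N-2s)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:transfer}]
We may assume that $\delta<1$ and $Y=\{y_1,\dots,y_n\}$ with $n\ge1$. Put $\gamma=\delta/3$. Fix $r\ge2^{10}$ with $c\log\log r/\log r\le\gamma$, and set
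\[
C=cr\log r,\qquad s=\lceil\gamma n/C\rceil,\qquad m=\lceil C\gamma^{-1}\ln(2/\gamma)\rceil .
\]
Let $\xi=\sum_{a=1}^m\beta_ay_{J_a}$. Here the $\beta_a$ are uniform in $\{0,1\}$, the $J_a$ are uniform in $\{1,\dots,n\}$, and all are independent.

Consider a sum of $s$ independent copies of $\xi$, and let $U$ be the number of indices that are never drawn. Condition on the $ms$ indices, and on all bits except one for each index that occurs. As $Y$ is sum-distinct, the sum then takes $2^{n-U}$ equally likely values. Moreover,
\[
\E\,2^U=\sum_{I\subseteq\{1,\dots,n\}}(1-|I|/n)^{ms}\le(1+e^{-ms/n})^n\le(1+\gamma/2)^n\le2^{\gamma n}.
\]
So Proposition~\ref{p:core} applies with $h=(1-\gamma)n$. It gives a rigid set of size at least $(1-\gamma)^2n-Cs\ge(1-\delta)n-C$, whose elements are sums of at most $3rm$ elements of $Y$. Take $q=3rm$, which exceeds $C$.

If $K$ is convex and contains the origin, a sum of at most $q$ points of $K$ lies in $qK$. Together with Lemma~\ref{l:upper}, this gives the last assertion.
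\end{proof}

\subsection{Proof of Theorem~\ref{t:convex} through Fourier analysis}
To apply Proposition~\ref{p:core}, we need a random lattice point in a small multiple of $K$ whose sums spread over about $\D(K)$ points. We first choose a continuous distribution and then round it to the lattice. The next lemma shows that the rounding does not increase concentration.

\begin{lemma}\label{l:round}
Let $Q\subset\R^d$ be a convex body with $Q+\Z^d=\R^d$. Let $\nu$ be a compactly supported probability measure whose $s$-fold convolution has a density bounded by $P$. Then there is a random integer vector $\xi$ in $2Q+\operatorname{supp}\nu$ such that the sum of $2s$ independent copies of $\xi$ takes each value with probability at most $P$.
\end{lemma}

\begin{proof}
Choose a measurable set $F\subset Q$ whose integer translates partition $\R^d$, and let $\chi$ be its indicator function. The function $g=\chi*\chi*\nu$ is continuous and non-negative, and it vanishes outside $2Q+\operatorname{supp}\nu$. Since $\sum_{n\in\Z^d}\chi(n-x)=1$ for every $x$, we have $\sum_{n\in\Z^d}g(n)=1$. Define $\xi$ by $\Pr(\xi=n)=g(n)$, and let $\varphi(\theta)=\E\,e^{-2\pi\mathrm i\,\theta\cdot\xi}$.

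The Fourier transform $\hat g=\hat\chi^2\hat\nu$ is integrable. By Fourier inversion, its periodization has the same Fourier coefficients as $\varphi$. Hence, for almost every $\theta$,
\[
\varphi(\theta)=\sum_{n\in\Z^d}\hat\chi(\theta+n)^2\,\hat\nu(\theta+n).
\]
The exponentials with integer frequencies form an orthonormal basis of $L^2(F)$, so $\sum_n|\hat\chi(\theta+n)|^2=1$. Therefore $|\varphi(\theta)|\le\sup_n|\hat\nu(\theta+n)|$, and
\[
\int_{[0,1]^d}|\varphi|^{2s}\le\int_{\R^d}|\hat\nu|^{2s}=\|\nu^{*s}\|_2^2\le P.
\]
The left side bounds every point probability of the sum of $2s$ copies of $\xi$.
\end{proof}

We also need a standard estimate showing that $\D(K)$ is large.

\begin{lemma}\label{l:det}
A convex body $K\subset\R^d$ with covering radius at most $\varepsilon$ satisfies $\D(K)\ge(\sqrt d/(7\varepsilon))^d$.
\end{lemma}

\begin{proof}
The hypothesis gives $\vol(K)\ge\varepsilon^{-d}$. Let $x_1,\dots,x_d$ be independent and uniform in $K$, and put $M=\E\,x_1x_1^T$. Expanding the determinant gives $\E\det(x_1,\dots,x_d)^2=d!\det M$. The centered Gaussian maximizes differential entropy for a given second moment matrix, so $\vol(K)^2\le(2\pi e)^d\det M$. Since $d!\ge(d/e)^d$, we obtain
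\[
\D(K)^2\ge\big(d/(2\pi e^2\varepsilon^2)\big)^d,
\]
and $2\pi e^2<49$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:convex}]
We may assume that $\delta<1$. Fix $r\ge2^{10}$ with $c\log\log r/\log r\le\delta/4$, and put
\[
C=cr\log r,\qquad m=\lceil16C/\delta\rceil,\qquad \eta=\frac1{6r(m+1)} .
\]
These numbers depend only on $\delta$. Let $\varepsilon\le1/(12r)$; it will be decreased twice below, in terms of $\delta$ alone. Write $\D=\D(K)$. By Lemma~\ref{l:det},
\begin{equation}\label{eq:large}
\log\D\ge\frac d2\log d+d\log\frac1{7\varepsilon},
\end{equation}
and both terms on the right are non-negative.

We begin with the upper bound. Let $f$ be a non-zero linear functional, scaled so that $f(v)=\max_K|f|=1$ for some $v\in K$. The set $\frac12v+\varepsilon K$ lies in $K$ and contains an integer point, and $f$ is positive on it. So $K\cap\Z^d$ spans $\R^d$, and Lemma~\ref{l:upper} applies. By \eqref{eq:large}, its error term is at most $\delta\log\D$ once $\varepsilon$ is small enough.

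For the lower bound, choose $v_1,\dots,v_d\in K$ with $|\det(v_1,\dots,v_d)|=\D$. Let $\nu$ be the distribution of
\[
\eta\Big(\sum_{a=1}^mt_av_{J_a}+\frac1d\sum_{j=1}^dt_j'v_j\Big).
\]
Here the $t_a$ and $t'_j$ are uniform in $[0,1]$, the $J_a$ are uniform in $\{1,\dots,d\}$, and all are independent. As $K$ is convex and contains the origin, $\nu$ is supported in $\eta(m+1)K=\frac1{6r}K$.

Put $s=\lfloor d\ln d/m\rfloor+1$. Consider a sum of $s$ independent samples of $\nu$, and condition on its $ms$ indices $J_a$. The coordinates of the sum in the basis $\eta v_1,\dots,\eta v_d$ are then independent. Coordinate $j$ has density at most $1$ if the index $j$ was drawn, and at most $d$ otherwise. If $U$ is the number of indices never drawn, then
\[
\E\,d^{\,U}\le\sum_{I\subseteq\{1,\dots,d\}}d^{|I|}(1-|I|/d)^{ms}\le(1+de^{-ms/d})^d\le2^d,
\]
because $ms\ge d\ln d$. So the density of $\nu^{*s}$ is at most $2^{-h}$, where
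\[
h=\log\D-d\log(2/\eta).
\]
By \eqref{eq:large}, we can take $\varepsilon$ so small that
\begin{equation}\label{eq:small}
d\log(2/\eta)+2C\le\tfrac\delta2\log\D .
\end{equation}
In particular $h>0$.

Apply Lemma~\ref{l:round} with $Q=\varepsilon K$. It gives a random integer vector in $2\varepsilon K+\frac1{6r}K\subset\frac1{3r}K$ whose $2s$-fold sum has point probabilities at most $2^{-h}$. Proposition~\ref{p:core}, with $2s$ in place of $s$, now yields a rigid set $X\subset K\cap\Z^d$ with
\[
|X|\ge(1-\delta/4)h-2Cs .
\]
By the choice of $m$ and \eqref{eq:large},
\[
2Cs\le2C+\tfrac\delta8\,d\ln d\le2C+\tfrac\delta4\log\D .
\]
Together with \eqref{eq:small}, this gives $\Sp(K)\ge|X|\ge(1-\delta)\log\D$.
\end{proof}

\begin{remark}
We close with the limits of these results. Theorem~\ref{t:convex} needs some hypothesis on the lattice points of $K$. Reeve's tetrahedron, with vertices $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,n)$, has no other integer points. It therefore has $\Sp(K)=3$, while $\D(K)=n$. We do not know whether covering radius at most $1$ suffices as $d\to\infty$.

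Our results also leave the second-order term undetermined. For boxes, the two bounds in Theorem~\ref{t:solid}(i) differ by $\frac d2\log(2+L)+6d$.
\end{remark}

\end{document}
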